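# A tight trade-off between fresh and reused samples in stochastic variance reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) evaluates each sample at one point. Variance-reduced methods reuse some samples at a second point. We determine, up to logarithmic factors, what these reused samples are worth when the dataset is too large for a full gradient.

Consider a smooth, strongly convex problem with condition number $\kappa$, started in a neighborhood of the optimum where the Hessian is stable. Let $\rho$ be the radius of that neighborhood in the Hessian norm, and let $m$ be the batch size that brings the gradient noise down to $\rho$. If at most $K$ samples may be reused, the number of samples needed for accuracy $\epsilon$ is
$$\widetilde\Theta\Big(\kappa+\frac{m\rho^2}{\epsilon}+m\cdot\min\Big\{\sqrt\kappa,\ \frac{\kappa}{K}\Big\}\Big).$$
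The lower bound holds for all randomized first-order methods with unlimited memory. The upper bound comes from a single scheme that covers every $K$, including $K=0$.

## 1 Introduction

Training a model often amounts to solving
$$\min_{w\in\mathbb R^p}\ F(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$
where each $f_i$ is convex and $L$-smooth, and $F$ is $\gamma$-strongly convex. We write $\kappa=L/\gamma$ and denote the minimizer by $w^\star$.

SVRG [2] converges linearly on (1). It computes a full gradient at an anchor $\widetilde w$ and corrects it with differences $\nabla f_i(w)-\nabla f_i(\widetilde w)$. For very large $n$, Shah, Asteris, Kyrillidis and Sanghavi [1] proposed CheapSVRG, which estimates the anchor gradient from a small batch. They asked how a fixed budget of gradient evaluations should be spent, and studied the split between anchors and corrections experimentally.

The classical theory gives little guidance here. Under a Euclidean bound on the variance, methods that make no corrections are already minimax optimal [10, 12]. That bound, however, charges all the noise to the flattest direction of $F$. The statistical difficulty of an instance is instead governed by
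$$\mathbb E_i\|\nabla f_i(w^\star)\|^2_{H^{-1}},\qquad H=\nabla^2F(w^\star),$$
which can be $\kappa$ times smaller than the classical quantity $\mathbb E_i\|\nabla f_i(w^\star)\|_2^2/\gamma$. We answer the budget question on this finer scale.

**Contributions.** Suppose that the Hessian is stable within $H$-distance $\rho$ of $w^\star$, and that the quantity displayed above is at most $m\rho^2$.

- **(i)** We give a scheme that reuses at most $K$ samples and draws $\widetilde O(\kappa+m\rho^2/\epsilon+m\min\{\sqrt\kappa,\kappa/K\})$ samples in all.
- **(ii)** We prove that no method does better, for any $K$, apart from logarithmic factors.
- **(iii)** We deduce how many corrections are needed to reach the unrestricted optimum, and that CheapSVRG attains that optimum.

For example, let $m=\kappa$ and let $\epsilon$ be a small constant times $\rho^2$. The standard guarantee for SGD requires $\kappa^2$ samples. Up to logarithms, the optimal budgets are as follows.

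| Reused samples | Optimal total budget |
|---|---|
| $0\le K\le\sqrt\kappa$ | $\kappa^{3/2}$ |
| $\sqrt\kappa\le K\le\kappa$ | $\kappa^2/K$ |
| $K\ge\kappa$ | $\kappa$ |

## 2 Related work

Subsampled anchors appear in [1, 3, 4, 5]. Frostig et al. [3] show that streaming SVRG competes with the empirical risk minimizer under self-concordance. They remark that its two queries per sample place it outside the standard oracle model. ROOT-SGD [6] also uses two queries per sample.

The closest recent work is by Jiang and Pananjady [7]. They give a nearly instance-optimal variance-reduced method, and examples on which averaged SGD falls short. Their general lower bounds are statistical, so they do not distinguish methods by how samples are queried. The rate at our endpoint $K\gtrsim\kappa$ is essentially known from [3, 7]. Our contribution is the rest of the curve, in both directions.

With one query per sample, averaged SGD is asymptotically efficient [8], with finite-sample bounds in [9]. Our case $K=0$ gives the shortest burn-in that any single-query method can have before reaching the efficient rate, up to logarithms. We use the multi-query oracle of Arjevani et al. [11].

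Our scheme builds on several known ideas. Acceleration accumulates errors under a general inexact oracle [13]. To avoid this we use power-law momentum, a discrete form of Bode's fractional loop [15]. Yarotsky [14] developed such methods, and their analysis by contour integrals, for SGD on quadratics with power-law spectra. The proximal outer loop follows [16, 17], and clipping is used for tail bounds as in [18].

The lower bound uses Nesterov's chain [19], rare informative components [11, 12], and a random rotation that is revealed gradually [20]. Tracking overlap with a hidden direction is in the spirit of [21]. The new step is a potential that charges each sample according to its signal-to-noise ratio.

## 3 Our scheme

**Sampling model.** To draw a sample, a method first names one or more points. An index $i$ is then drawn uniformly from $\{1,\dots,n\}$, independently of the past. The method receives $i$, together with $f_i$ and $\nabla f_i$ at those points.

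A sample is *single* if one point was named, and *reused* otherwise. In CheapSVRG, anchors consist of single samples and every inner step is a reused sample.

**Power-law momentum.** For $\alpha\in(1,2)$, define $c_j$ by $(1-\zeta)^{-\alpha}=\sum_{j\ge0}c_j\zeta^j$. Given directions $v_j$, we move by
$$y_t=y_0-\eta\sum_{j=0}^{t-1}c_{t-1-j}\,v_j .$$
The choice $\alpha=1$ would give gradient descent, and $\alpha=2$ undamped momentum. We take $\alpha$ slightly below $2$, which keeps the accelerated speed while amplifying errors only polylogarithmically. We also write
$$\operatorname{avg}(y_0,\dots,y_J)=\binom{J+2}{2}^{-1}\sum_{t=0}^J(J+1-t)\,y_t,\qquad \operatorname{clip}(v)=v\min\{1,\Lambda/\|v\|_2\}.$$

**Algorithm 1.** The input is $\widetilde w_0$. For stages $k=0,\dots,k_{\max}-1$:

1. Let $\widehat g$ be the mean of $\nabla f_i(\widetilde w_k)$ over $s_k$ single samples. Set $\tau=(\theta_k-1)\widehat g$ and $x_{-1}=\widetilde w_k$.
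2. For epochs $t=0,\dots,N$:
   - Let $g_{t-1}$ be $\tau$ plus the mean of $\nabla f_i(x_{t-1})$ over $s$ single samples.
   - Set $y_t=\widetilde w_k-\lambda^{-1}\sum_{j=0}^{t-1}c_{t-1-j}\,g_j$.
   - If $\lambda=L$, set $x_t=y_t$ and go to the next epoch.
   - Otherwise set $w_0=x_{t-1}$. For $j=0,\dots,J-1$, draw $q$ reused samples and set
   $$v_j=g_{t-1}+\lambda(w_j-y_t)+\frac1q\sum_i\operatorname{clip}\big(\nabla f_i(w_j)-\nabla f_i(x_{t-1})\big),$$
   $$w_{j+1}=w_0-\frac1{L+\lambda}\sum_{l=0}^{j}c_{j-l}\,v_l .$$
   Then set $x_t=\operatorname{avg}(w_0,\dots,w_J)$.
3. Set $\widetilde w_{k+1}=\widetilde w_k+\theta_k^{-1}\big(\operatorname{avg}(x_0,\dots,x_N)-\widetilde w_k\big)$.

The output is $\widetilde w_{k_{\max}}$.

Each stage approximates a Newton step. The tilt $\tau$ rescales that step to a fixed length, so that it never disappears in the noise, and Step 3 undoes the rescaling. The parameter $\lambda\in[\gamma,L]$ controls the trade-off: a larger value means more anchors and fewer corrections.

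## 4 Convergence analysis

**Notation.** We write $\|v\|_H^2=v^\top Hv$ and $\mathcal B=\{w:\|w-w^\star\|_H\le\rho\}$. The letters $c,C$ denote positive absolute constants. Unless stated otherwise, $\widetilde O$ hides powers of $\log(2\kappa\rho^2/\epsilon)$.

**Assumption 1 (Smoothness and convexity).** Each $f_i$ is convex with $L$-Lipschitz gradient, and $F$ is $\gamma$-strongly convex.

**Assumption 2 (Stable Hessian).** $F$ is twice differentiable on $\mathcal B$, and for $w,w'\in\mathcal B$,
$$\big\|H^{-1/2}\big(\nabla^2F(w)-\nabla^2F(w')\big)H^{-1/2}\big\|\le\frac{\|w-w'\|_H}{2\rho}.$$

**Assumption 3 (Noise at the optimum).** For some $m\ge1$, the vectors $z_i=\nabla f_i(w^\star)$ satisfy
$$\mathbb E_i\|z_i\|_{H^{-1}}^2\le m\rho^2,\qquad \max_i\|z_i\|_{H^{-1}}\le m\rho .$$

**Assumption 4 (Initialization).** $\|\widetilde w_0-w^\star\|_H\le\rho/2$.

Assumption 2 implies $\frac12H\preceq\nabla^2F\preceq\frac32H$ on $\mathcal B$. Every standard self-concordant $F$ satisfies it with $\rho=1/8$. Assumption 3 says that an average of $m$ noise vectors has root-mean-square size at most $\rho$, and that no one term contributes more than $\rho$.

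### 4.1 Guarantees

With the convention $\kappa/0=\infty$, let
$$\mathfrak M(K)=\kappa+\frac{m\rho^2}{\epsilon}+m\min\Big\{\sqrt\kappa,\frac\kappa K\Big\}.$$

**Theorem 4.1 (Convergence).** *Let $K\ge0$ and $0<\epsilon\le\rho^2$. Under Assumptions 1–4, Algorithm 1, with parameters depending only on $L,\gamma,\rho,m,\epsilon,K$, returns $w$ with $F(w)-F(w^\star)\le\epsilon$ with probability at least $2/3$. It draws $\widetilde O(\mathfrak M(K))$ samples. At most $K$ of them are reused, each at two points.*

**Theorem 4.2 (Optimality).** *Fix $L\ge\gamma>0$, $\rho>0$, $m\ge1$, $0<\epsilon\le10^{-5}\rho^2$ and any integer $r\ge2$. Suppose a randomized method draws at most $T$ samples, of which at most $K$ are reused, each at up to $r$ points. Suppose it reaches accuracy $\epsilon$ with probability at least $2/3$ on every instance of Assumptions 1–4, for all $n$ and $p$. Then $T\ge c\,\mathfrak M(K)$.*

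Three remarks are in order.

- **(i)** Without a limit on reuse, the complexity is $\widetilde\Theta(\kappa+m\rho^2/\epsilon)$, and CheapSVRG attains it (Appendix B). Put $K^\star=\min\{m,\kappa\epsilon/\rho^2\}$. Up to logarithms, no reuse is needed to reach this optimum if $K^\star\le\sqrt\kappa$. Otherwise, $K^\star$ reused samples are necessary and sufficient.
- **(ii)** The case $K=0$ covers SGD with any momentum, averaging, batching or preconditioner learned from its gradients. It also covers SAG and SAGA with independent sampling. All of them need $\Omega(m\sqrt\kappa)$ samples.
- **(iii)** The hard instances have $n\ge40T^2$ and high dimension. Thus Theorem 4.2 concerns dimension-free guarantees, with budgets far below one pass.

### 4.2 Proof of Theorem 4.1

We need two tools. The first is proved in Appendix A.

**Lemma 4.3.** *Let $\ell\ge2$, $\alpha=2-1/\ell$, $1\le J\le e^\ell$ and $\Gamma=C_0\ell^4$, where $C_0\ge1000$ is an absolute constant. There are polynomials $P_t,Q_t$ such that, for any matrix $B$,*
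$$e_t=e_0-B\sum_{j<t}c_{t-1-j}(e_j+u_j)\ \text{ for all }t\quad\Longrightarrow\quad e_t=P_t(B)e_0-\sum_{j<t}Q_{t-j}(B)u_j .$$
*For $b\in(0,1]$ and $t\le J$, they satisfy*
$$|P_t(b)|\le\Gamma,\qquad |\operatorname{avg}(P_0(b),\dots,P_J(b))|\le\frac{\Gamma}{bJ^2},$$
$$|Q_t(b)|\le\Gamma\sqrt b,\qquad \sum_{t=1}^J\sup_{0<b\le1}|Q_t(b)|\le\Gamma .$$

The second is Pinelis' inequality [22, Theorem 3.4]. Let $d_j$ be martingale differences in a Hilbert space with $\|d_j\|\le a$ and $\sum_j\mathbb E[\|d_j\|^2\mid\text{past}]\le b^2$ almost surely. Then
$$\mathbb P\Big(\Big\|\sum_jd_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2b^2+2ax/3}\Big).\tag{2}$$
In particular, for $\ell\ge2$ the norm is at most $\ell(a+b)$, except with probability $2e^{-\ell}$.

**Parameters.** Take $\ell=C\log(2\kappa\rho^2/\epsilon)$ with $C$ large, and take $\alpha,\Gamma$ as in the lemma. For a number $h\in[1,\sqrt\kappa]$ chosen at the end, set
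$$\lambda=\gamma h^2,\qquad R=\rho\,\Gamma^{-9},\qquad\delta=R\,\Gamma^{-3},\qquad\Lambda=\frac{6L\rho^2}{\delta\sqrt\lambda},$$
$$N=\lceil2\Gamma h\rceil,\qquad J=\lceil\Gamma^3\sqrt\kappa/h\rceil,\qquad s=\lceil\Gamma^{30}(m+\kappa/h)\rceil,\qquad q=\lceil\Gamma^{30}J\rceil .$$
For the stages, set $k_{\max}=\lceil\log_2(\rho/\sqrt\epsilon)\rceil$ and
$$R_k=2^{-k-1}\rho,\qquad\theta_k=\frac{R}{4R_k},\qquad s_k=\lceil\Gamma^{30}(\kappa+m\rho^2/R_k^2)\rceil .$$
For $C$ large, $N,J\le e^\ell$ and $k_{\max}\le\ell$.

We show by induction that $\|\widetilde w_k-w^\star\|_H\le R_k$. This suffices, since it gives $F(\widetilde w_{k_{\max}})-F(w^\star)\le\frac34R_{k_{\max}}^2\le\epsilon$.

**Setup of a stage.** Fix $k$, condition on $\widetilde w=\widetilde w_k$, and let $A=\nabla^2F(\widetilde w)$. In this subsection, $\|\cdot\|$ means $\|\cdot\|_A$ and $\|\cdot\|_*$ means $\|\cdot\|_{A^{-1}}$. They are within a factor $\sqrt2$ of the corresponding $H$-norms.

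Put $w^\circ=\widetilde w-A^{-1}(\nabla F(\widetilde w)+\tau)$ and define $\nu$ by
$$\nabla F(w)+\tau=A(w-w^\circ)+\nu(w).$$
Assumption 2 gives $\|\nu(w)\|_{H^{-1}}\le\|w-\widetilde w\|_H^2/(4\rho)$ on $\mathcal B$. Hence
$$\|w-\widetilde w\|\le\Gamma^3R\quad\Longrightarrow\quad w\in\mathcal B\ \text{ and }\ \|\nu(w)\|_*\le\Gamma^6R^2/\rho=\delta .\tag{3}$$

Write $\nabla f_i(w)=\nabla F(w)+z_i+\xi_i(w)$. Both noise terms have mean zero. Convexity and smoothness of the components give
$$\mathbb E_i\|\nabla f_i(w)-\nabla f_i(w')\|_2^2\le2L\big(F(w)-F(w')-\langle\nabla F(w'),w-w'\rangle\big).\tag{4}$$
For $w,w'\in\mathcal B$, the right side is at most $\frac32L\|w-w'\|_H^2\le6L\rho^2$. In particular, for $w\in\mathcal B$,
$$\mathbb E_i\|\xi_i(w)\|_2^2\le2L\|w-w^\star\|_H^2,\qquad\|\xi_i(w)\|_2\le2L\gamma^{-1/2}\|w-w^\star\|_H .\tag{5}$$

Let $\Pi=\lambda(A+\lambda I)^{-1}$ if $\lambda<L$, and $\Pi=I$ if $\lambda=L$. The outer and inner loops are governed by
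$$B=\Pi A/\lambda,\qquad B'=(A+\lambda I)/(L+\lambda).$$
These matrices commute with $A$. Their spectra lie in $[1/(2h^2),1]$ and $[\lambda/(2L),1]$, respectively. The bound $|Q_t(b)|\le\Gamma\sqrt b$ yields
$$\|Q_t(B)A^{-1}v\|\le\frac{\Gamma\|v\|_2}{\sqrt\lambda},\qquad\|Q_t(B')(A+\lambda I)^{-1}v\|\le\frac{\Gamma\|v\|_2}{\sqrt L}.\tag{6}$$

**Concentration.** Let $\bar z_t,\bar\xi_t$ be the batch means of the two noise terms in $g_t$. Let $\bar\chi_j$ be the mean of the clipped differences in $v_j$, minus its conditional expectation.

We replace a noise term by zero if one of its query points lies outside $\mathcal B$. This preserves the martingale property, because points are named before indices are drawn. The induction below shows that no replacement occurs on the event we use.

By Assumption 3 and (4)–(6), inequality (2) applies as follows, with one increment per sample.

| Quantity | $a$ | $b^2$ |
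|---|---|---|
| $\Vert\widehat g-\nabla F(\widetilde w)\Vert_{H^{-1}}$ | $(m\rho+2\kappa R_k)/s_k$ | $(2m\rho^2+4\kappa R_k^2)/s_k$ |
| $\Vert\bar z_t\Vert_*$ | $\sqrt2\,m\rho/s$ | $2m\rho^2/s$ |
| $\lambda^{-1/2}\Vert\bar\xi_t\Vert_2$ and $\Vert\sum_{j=0}^{t-1}Q_{t-j}(B)A^{-1}\bar\xi_j\Vert$ | $2\Gamma\kappa\rho/(hs)$ | $2\Gamma^2N\kappa\rho^2/(h^2s)$ |
| $\Vert\sum_{l<j}Q_{j-l}(B')(A+\lambda I)^{-1}\bar\chi_l\Vert$ | $2\Gamma\Lambda/(q\sqrt L)$ | $6\Gamma^2J\rho^2/q$ |

In the first row, $a+b\le3R_k\Gamma^{-15}$. In the others, $a+b\le3\rho\,\Gamma^{-27/2}$. There are $O(\ell NJ)=O(\ell\Gamma^4\sqrt\kappa)$ such quantities over all stages.

A union bound gives an event of probability at least $2/3$ on which the first quantity is at most $R_k\Gamma^{-10}$ and all the others are at most $\delta$. We work on this event.

**Inner loop.** Define
$$e_t=\Pi(y_t-w^\circ),\qquad d_t=x_t-w^\circ-e_t .$$
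We claim that
$$\max\{\|x_{t-1}-w^\circ\|,\|e_t\|\}\le(\Gamma+1)R\quad\Longrightarrow\quad\|d_t\|\le6\Gamma\delta .\tag{7}$$
Here and in the next part we use $\|\widetilde w-w^\circ\|\le R$. That bound depends only on $\widehat g$ and is verified after (10).

If $\lambda=L$, then $d_t=0$. Otherwise, $x^\circ=w^\circ+e_t$ solves $A(x^\circ-w^\circ)+\lambda(x^\circ-y_t)=0$. Therefore
$$v_j=(A+\lambda I)(w_j-x^\circ)+\nu(w_j)+\bar z_{t-1}+\bar\xi_{t-1}+\beta_j+\bar\chi_j,$$
where $\beta_j$ is the bias due to clipping. Thus $w_j-x^\circ$ obeys the recursion of Lemma 4.3 with matrix $B'$. Its input $u_j$ is $(A+\lambda I)^{-1}$ times the five error terms.

Suppose that $w_0,\dots,w_{j-1}$ satisfy the premise of (3), as $w_0$ does. Since $\|v-\operatorname{clip}(v)\|_2\le\|v\|_2^2/\Lambda$, inequality (4) gives $\|\beta_l\|_2\le\delta\sqrt\lambda$ for $l<j$. Also,
$$\|(A+\lambda I)^{-1}v\|\le\min\{\|v\|_*,\lambda^{-1/2}\|v\|_2\}.$$
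So each of the first four error terms contributes at most $\delta$ to $\|u_l\|$. The fifth is controlled by the last row of the table. The lemma gives
$$\|w_j-x^\circ-P_j(B')(w_0-x^\circ)\|\le4\Gamma\delta+\delta .$$

Since $\|w_0-x^\circ\|\le3\Gamma R$, we obtain
$$\|w_j-\widetilde w\|\le3\Gamma^2R+5\Gamma\delta+(\Gamma+2)R\le\Gamma^3R .$$
This continues the induction on $j$. Averaging now proves (7):
$$\|d_t\|\le\frac{2L\Gamma}{\lambda J^2}\cdot3\Gamma R+4\Gamma\delta+\delta\le6\Gamma\delta .$$

**Outer loop.** For $j\ge0$ we have $g_j=A(e_j+u_j)$, where now
$$u_j=d_j+A^{-1}\big(\nu(x_j)+\bar z_j+\bar\xi_j\big).$$
Hence $e_t$ obeys the recursion of Lemma 4.3 with matrix $B$, and $\|e_0\|\le R$.

Assume that $\|d_j\|\le6\Gamma\delta$ and $\|x_j-w^\circ\|\le(\Gamma+1)R$ for $0\le j<t$. The second bound also holds for $j=-1$. Then (3) applies to these points, and
$$\|e_t-P_t(B)e_0\|\le\Gamma(6\Gamma\delta+2\delta)+\delta\le7R/\Gamma .\tag{8}$$
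So $\|e_t\|\le\Gamma R+7R/\Gamma$. Now (7) gives $\|d_t\|\le6\Gamma\delta$, and therefore $\|x_t-w^\circ\|\le(\Gamma+1)R$. This closes the induction on $t$.

Averaging (8) yields
$$\|\operatorname{avg}(x_0,\dots,x_N)-w^\circ\|\le\frac{2h^2\Gamma}{N^2}R+\frac{7R}\Gamma+6\Gamma\delta\le\frac{9R}{\Gamma}.\tag{9}$$

**Progress of a stage.** By the definitions of $\tau$ and $\nu$,
$$\widetilde w+\frac{w^\circ-\widetilde w}{\theta_k}-w^\star=A^{-1}\nu(w^\star)-(1-\theta_k^{-1})A^{-1}\big(\widehat g-\nabla F(\widetilde w)\big).$$
We have $\|A^{-1}v\|_H\le2\|v\|_{H^{-1}}$, $R_k\le\rho/2$ and $\theta_k^{-1}\le2\Gamma^9$. Therefore
$$\Big\|\widetilde w+\frac{w^\circ-\widetilde w}{\theta_k}-w^\star\Big\|_H\le\frac{R_k}4+\frac{6R_k}\Gamma .\tag{10}$$
In particular $\|w^\circ-\widetilde w\|\le2\theta_kR_k\le R$, as used above. Combining (9) and (10),
$$\|\widetilde w_{k+1}-w^\star\|_H\le\frac{R_k}4+\frac{6R_k}\Gamma+\frac{36\sqrt2R_k}{\Gamma}\le R_{k+1}.$$

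**Cost.** The number of single samples is
$$\sum_k\big(s_k+(N+1)s\big)=\widetilde O(\kappa+m\rho^2/\epsilon+hm).$$
The number of reused samples is zero if $h=\sqrt\kappa$. Otherwise it is at most $k_{\max}(N+1)Jq\le\Gamma^{39}\kappa/h$. The choice
$$h=\min\big\{\sqrt\kappa,\ \max\{1,\Gamma^{39}\kappa/K\}\big\}$$
proves the theorem. ∎

### 4.3 Proof of Theorem 4.2

In every construction we take $\widetilde w_0=0$ and $n\ge40T^2$.

**The two classical terms.** Take $p=1$ and permute the components at random.

For the term $\kappa$, let a fraction $1/\lfloor\kappa\rfloor$ of the components equal $\frac12\lfloor\kappa\rfloor\gamma(w-w^\star)^2$, and let the rest be zero. Take $w^\star=\pm\rho/(2\sqrt\gamma)$. Success identifies the sign, and only a nonzero component reveals it. Hence $T\ge c\kappa$.

For the second term, let $f_i(w)=\frac\gamma2w^2-\frac12\rho\sqrt{\gamma m}\,\sigma_iw$. The signs $\sigma_i$ have mean $\pm\beta$, where $\beta$ is rational and $3\le\beta\sqrt{m\rho^2/\epsilon}\le4$. Assumptions 1–4 hold, and $F(0)-F(w^\star)=\beta^2m\rho^2/8>\epsilon$. Success therefore identifies the sign of the bias of a coin. This requires $T\ge c\beta^{-2}\ge c'm\rho^2/\epsilon$.

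**The main inequality.** We prove the following for absolute constants $c_1>0$ and $C_1\ge2$. If $1/a$ is a positive integer, $am\ge1$ and $a\kappa\ge C_1$, then
$$\frac Tm+aK\ \ge\ c_1\sqrt{a\kappa}.\tag{11}$$
The instance will be a chain of length about $\sqrt{a\kappa}$. Each link costs either about $m$ single samples or about $1/a$ reused ones.

To see that (11) suffices, let $a$ be the largest reciprocal of an integer that is at most $\min\{1,c_1^2\kappa/(4K^2)\}$. Then
$$aK\le\tfrac12c_1\sqrt{a\kappa},\qquad\sqrt{a\kappa}\ge c\min\{\sqrt\kappa,\kappa/K\}.$$
If (11) applies, it gives $T\ge\frac12c_1m\sqrt{a\kappa}$. If $a\kappa<C_1$, then $m\sqrt{a\kappa}=O(m\rho^2/\epsilon)$. If $a\kappa\ge C_1$ and $am<1$, then $m\sqrt{a\kappa}\le ma\kappa\le\kappa$. The classical terms cover these last two cases.

**The instance.** From now on, unmarked norms are Euclidean norms or operator norms. Set
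$$\lambda=\frac{aL}{12},\qquad M=\Big\lfloor\sqrt{\frac{\lambda}{100\gamma}}\Big\rfloor,\qquad\sigma=\frac{\rho\sqrt{am}}4 .$$
Let $D$ be the $M\times M$ difference matrix, $(Dx)_j=x_j-x_{j+1}$ with $x_{M+1}=0$. Then $\|D\|\le2$, $\|D^{-1}\|\le M$, and $D^\top\mathbf 1=De_1=e_1$.

Identify $\mathbb R^p$ with $\mathbb R^{M\times d}$, on which $D$ acts from the left. We will take $d$ large, and $o(1)$ refers to $d\to\infty$ with all other parameters fixed. Fix a unit vector $u\in\mathbb R^d$ and define
$$Y(x)=\sqrt\lambda\,Dx,\qquad Y^\dagger=\frac{\rho}{16\sqrt M}\mathbf 1u^\top,\qquad f_0(x)=\frac\gamma2\|x\|^2-\langle Y^\dagger,Y(x)\rangle .$$

Choose $n$ so that $an$ is an even integer. A fraction $1-a$ of the components equal $f_0$. The others are *active* and come in pairs:
$$f_\pm(x)=f_0(x)+\frac1a\Big[\psi\big(\|Y(x)\|_{I\pm W/6}\big)\pm\sigma\langle g,Y(x)\rangle\Big].$$
Here $\psi$ is the Huber function, with $\psi(0)=0$ and $\psi'(t)=\min\{t,2\rho\}$.

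Each pair has its own independent $g\sim N(0,I/p)$ and $p\times p$ GOE matrix $W$, with off-diagonal variance $1/p$. With probability $1-o(1)$, every pair has $\|g\|\le2$ and $\|W\|\le3$. We check the assumptions on this event.

- Every component is $\gamma$-strongly convex, with smoothness at most $\gamma+6\lambda/a\le L$.
- Put $H=\gamma I+\lambda D^\top D$. For $\|x\|_H\le3\rho/2$, every Huber function is in its quadratic range, so
$$F(x)=\tfrac12\|Y(x)-Y^\dagger\|^2+\tfrac\gamma2\|x\|^2-\tfrac12\|Y^\dagger\|^2 .\tag{12}$$
The minimizer $x^\star$ of this quadratic has $\|x^\star\|_H\le\|Y^\dagger\|=\rho/16$. Thus (12) holds on $\mathcal B$, which gives Assumptions 2 and 4.
- We have $\|\sqrt\lambda D^\top v\|_{H^{-1}}\le\|v\|$. At $x^\star$, an inactive gradient therefore has $H^{-1}$-norm at most $\rho/16$. An active one has norm at most $(5\rho/32+2\sigma)/a\le\frac23\rho\sqrt{m/a}$. Since $am\ge1$, Assumption 3 follows.

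Finally, the method is given the functions $w\mapsto f_i(O^\top w)$, where $O$ is an independent, uniformly random orthogonal matrix.

We abandon the run if it draws the same active pair twice, or if one of the norm bounds on $g$ and $W$ fails. This has probability at most $1/20+o(1)$.

**What the method can construct.** We maintain a subspace $\mathcal K$, initially $\operatorname{span}(e_1u^\top)$. It contains all past query points $x=O^\top w$ and all past unrotated gradients. Put $V=D\mathcal K$ and $G=DD^\top$.

Let the history consist of the method's random seed, the unrotated components drawn so far, the unrotated queries, the Gaussian vectors introduced below, and the restriction of $O$ to $\mathcal K$. It determines everything the method has seen.

Given the history, $O$ acts on $\mathcal K^\perp$ as a uniformly random isometry onto $(O\mathcal K)^\perp$. By invariance of the Haar measure, this remains true when we reveal the image or preimage of a vector determined by the history.

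Call a matrix *fresh* if, given the history, its columns are independent $N(0,I/p)$ vectors. The subspace grows in three ways.

*Naming a point.* The component of $O^\top w$ orthogonal to $\mathcal K$ has a uniformly random direction. We generate that direction by projecting a fresh vector $Z$. Adding $Z$ to $\mathcal K$ puts $O^\top w$ in $\mathcal K$ and adds $DZ$ to $V$. The final output is treated in the same way.

Once its points are named, an inactive sample adds nothing, since $\nabla f_0(x)\in\mathcal K$ for $x\in\mathcal K$. Modulo $\mathcal K$, an active gradient is a multiple of
$$D^\top\big(\theta(I\pm W/6)Y\pm\sigma g\big),\qquad\theta=\min\{1,2\rho/\|Y\|_{I\pm W/6}\},$$
where $Y=Y(x)\in V$. Note that $\theta\|Y\|\le3\rho$.

*An active reused sample.* Let the columns of $U$ be an orthonormal basis for the span of the named vectors $Y$. By orthogonal invariance of the GOE,
$$WU=Z+UE,$$
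where $Z$ is fresh and independent of $U^\top WU$ and $g$. With probability $1-o(1)$, $\|E\|\le\|W\|+\|Z\|\le5$. Thus
$$(I\pm W/6)U=\pm\tfrac16(X+Z),\qquad X=U(E\pm6I),\qquad\|X\|\le11 .$$
We add the columns of $D^\top(X+Z)$ to $\mathcal K$, and then we add $D^\top g$.

*An active single sample.* Now $U$ has one column, and we add only
$$D^\top\big(t(X+Z)+\sigma g\big),\qquad t=\theta\|Y\|/6\le\rho/2 .$$
If $Y=0$, this is just $\sigma D^\top g$. The number $t$ depends on $W$ only through $U^\top WU$. Hence $Z'=(tZ+\sigma g)/\sqrt{t^2+\sigma^2}$ is fresh. The added vector is a multiple of $D^\top(X'+Z')$, where
$$X'\in V,\qquad\|X'\|\le\frac{11t}{\sigma}\le\frac{22}{\sqrt{am}} .$$

In summary, each extension of $V$ adds either a vector $DZ$, or the columns of
$$G(X+Z),\qquad Z\text{ fresh},\quad\operatorname{range}(X)\subseteq V,\quad\|X\|\le\beta .\tag{13}$$
An active single sample has $\beta=22/\sqrt{am}$. An active reused sample causes two extensions, with $\beta=11$ and $\beta=0$.

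**The potential.** The fresh vectors used in these extensions are independent Gaussians, and their number is bounded independently of $d$. Pad the list to a fixed length and view each vector as an $M\times d$ matrix. Their rows span a uniformly random subspace of $\mathbb R^d$ of bounded dimension.

With probability $1-o(1)$, there is therefore a vector $\omega$ orthogonal to all these rows, with $\langle\omega,u\rangle=1$ and $\|\omega\|\le2$. Define
$$S(Y)=\operatorname{diag}(2,4,\dots,2^M)\,Y\omega,\qquad\Psi(V)=\|SP_V\|_{\mathrm{HS}}^2,$$
where $P_V$ is the orthogonal projection onto $V$ and HS denotes the Hilbert–Schmidt norm. The potential measures how far $V$ reaches along the chain that carries $Y^\dagger$. Initially $\Psi=4$.

The map $S$ annihilates $DZ$ and $GZ$ for every fresh $Z$ in the list. The matrix $G$ is tridiagonal, with diagonal entries $1$ or $2$ and off-diagonal entries $-1$. Hence
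$$\|S(GY)\|\le5\|S(Y)\|.$$
Although $\omega$ depends on the whole run, we use only these algebraic properties of $S$.

Consider an extension (13). The subspace $V+GV$ is determined before $Z$ is drawn, and its dimension is bounded independently of $d$. Also $\operatorname{tr}(G^2)/M\ge1$. So with probability $1-o(1)$, at every extension,
$$\|P_{V+GV}GZ\|=o(1),\qquad\|(I-P_V)G(X+Z)v\|\ge\tfrac12\|v\|\quad\text{for all }v .$$
The new orthonormal basis vectors are thus the columns of $(I-P_V)G(X+Z)$ times a matrix of norm at most $2$. Consequently,
$$\begin{aligned}
\sqrt{\Psi_{\rm new}-\Psi}&\le2\|S(I-P_V)G(X+Z)\|_{\rm HS}\\
&\le2\|SGX\|_{\rm HS}+2\|SP_V\|_{\rm HS}\,\|P_VG(X+Z)\|\\
&\le\big(10\beta+8\beta+o(1)\big)\sqrt\Psi .
\end{aligned}$$
So $\Psi$ grows by a factor of at most $1+324\beta^2+o(1)$. For an extension by $DZ$, the same computation with $X=0$ and $\operatorname{tr}(D^\top D)/M\ge1$ gives the factor $1+o(1)$.

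The type of a sample is fixed before its index is drawn. The expected numbers of active single and active reused samples are therefore at most $aT$ and $aK$. By Markov's inequality, outside a further event of probability $1/10+o(1)$, the final potential satisfies
$$\log(\Psi/4)\le C\Big(\frac Tm+aK\Big)+o(1).\tag{14}$$

**Success forces a large potential.** Suppose that the unrotated output $x$ is $\epsilon$-optimal. By convexity it lies in $\mathcal B$, so (12) applies.

Every $x'$ satisfies $\gamma\|x'\|^2\le\|Y(x')\|^2/100$. Comparing $x$ with the point $x'$ for which $Y(x')=Y^\dagger$ gives
$$\|Y(x)-Y^\dagger\|^2\le\frac{\|Y^\dagger\|^2}{100}+2\epsilon\le\frac{\|Y^\dagger\|^2}{50}.$$
The coordinates $j>M/2$ of $Y^\dagger\omega$ have norm at least $\|Y^\dagger\|/\sqrt2$. Those of $Y(x)\omega$ therefore have norm at least
$$\Big(\frac1{\sqrt2}-\frac2{\sqrt{50}}\Big)\|Y^\dagger\|\ge0.42\,\|Y^\dagger\| .$$
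Since $Y(x)\in V$ and $\|Y(x)\|\le1.15\|Y^\dagger\|$, we get
$$\Psi\ge\frac{\|S(Y(x))\|^2}{\|Y(x)\|^2}\ge\frac{2^M}8 .\tag{15}$$

The method succeeds with probability at least $2/3$ on every valid instance. So (14) and (15) hold together with positive probability when $d$ is large. As $M=\lfloor\sqrt{a\kappa/1200}\rfloor$, this gives (11) once $C_1$ is large enough. ∎

## 5 Conclusions

We have determined how a budget far below one pass should be divided between anchors and corrections. Fewer than $\sqrt\kappa$ corrections bring no polynomial gain. Between $\sqrt\kappa$ and $\kappa$ corrections, the extra sampling cost falls as $m\kappa/K$. From about $\kappa$ corrections on, CheapSVRG is optimal up to logarithms.

The result has three limitations. First, for $K\ll\kappa$ the upper bound needs a start in the region where the Hessian is stable. The lower bound also applies to the larger class without that restriction, but we do not know whether it is tight there. Second, our model requires a method to decide on reuse before seeing a sample, as SVRG does. Deciding afterwards may change the intermediate regime. Third, the logarithmic powers in Algorithm 1 are large, and we make no claim about its practical performance.

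## Appendix A. Proof of Lemma 4.3

Put
$$k(\zeta)=b\,\zeta(1-\zeta)^{-\alpha},\qquad\mathcal S=\frac1{1+k},\qquad\mathcal Q=\frac k{1+k}.$$
Taking generating functions gives the stated solution, with
$$P_t(b)=[\zeta^t]\frac{\mathcal S}{1-\zeta},\qquad Q_t(b)=[\zeta^t]\mathcal Q .$$
These are polynomials in $b$, so the identity also holds for matrices.

We first show that on the open unit disc,
$$|1+k|\ge\frac{\max\{1,|k|\}}{2\ell}.\tag{16}$$
If $\operatorname{Re}\zeta<0$, then $\alpha\ge3/2$ gives $|k|\le|\zeta|(1+|\zeta|^2)^{-3/4}<0.6$, which suffices. If $\zeta\in[0,1)$, then $k\ge0$.

By conjugation, it remains to treat $\operatorname{Re}\zeta\ge0$ and $\operatorname{Im}\zeta>0$. Let the triangle with vertices $0,1,\zeta$ have angles $\phi_0,\phi_1,\phi_\zeta$. Since $|\zeta|<1$, we have $\phi_\zeta\ge\phi_1$. Since $\phi_0\le\pi/2$, it follows that $\phi_\zeta\ge\pi/4$. Thus
$$0\le\arg k=\phi_0+\alpha\phi_1=\pi-\phi_\zeta+(1-1/\ell)\phi_1\le\pi-\frac\pi{4\ell}.$$
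Both $k$ and $1/k$ are then at distance at least $\sin(\pi/(4\ell))\ge1/(2\ell)$ from $-1$. This proves (16).

So $\mathcal S$ and $\mathcal Q$ are analytic in the disc, with $|\mathcal S|\le2\ell\min\{1,|k|^{-1}\}$ and $|\mathcal Q|\le2\ell\min\{1,|k|\}$.

Now consider the circle $|\zeta|=1-1/(2J)$. On it, $|\zeta|^{-t}\le2$ for $t\le J$, and the mean of $|1-\zeta|^{-1}$ is at most $C\ell$. Because $J\le e^\ell$, the factor $|1-\zeta|^{1/\ell}$ is bounded above and below by positive constants. Hence $|k|\asymp b|1-\zeta|^{-2}$. Using $\mathcal Q'=\mathcal S\mathcal Q\,(\zeta^{-1}+\alpha(1-\zeta)^{-1})$, we find that each of
$$\frac{|\mathcal S|}{|1-\zeta|},\qquad\frac{b\,|\mathcal S|}{|1-\zeta|^3},\qquad\frac{|\mathcal Q|}{\sqrt b},\qquad\frac{|\mathcal Q'|}{\ell}$$
is at most $C\ell/|1-\zeta|$. Cauchy's formula gives, in the same order,
$$|P_t|\le C\ell^2,\qquad\Big|\sum_{t=0}^J(J+1-t)P_t\Big|\le\frac{C\ell^2}b,\qquad|Q_t|\le C\ell^2\sqrt b,\qquad|Q_t|\le\frac{C\ell^3}t .$$
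Summing the last bound over $t\le J$ completes the proof. ∎

## Appendix B. CheapSVRG attains the endpoint

For completeness, we verify the claim in Remark (i). It is a variant of the guarantees in [3] and does not need Assumption 4.

An epoch of CheapSVRG computes the mean gradient $\widehat g$ at $\widetilde w$ over $s$ samples, here drawn independently. From $w_0=\widetilde w$, it takes steps
$$w_{j+1}=w_j-\eta\big(\nabla f_i(w_j)-\nabla f_i(\widetilde w)+\widehat g\big),$$
and it returns the mean $\widetilde w_+$ of $w_0,\dots,w_{J-1}$. Write $\Delta(w)=F(w)-F(w^\star)$.

**Proposition B.1.** *Under Assumptions 1–3, let $\epsilon\le\rho^2$, $\eta=1/(100L)$, $J=\lceil2000\kappa\rceil$ and*
$$s=\big\lceil C\big(\kappa+m\rho^2/\epsilon+m\log(2\kappa m\rho^2/\epsilon)\big)\big\rceil .$$
*After $O(\log(2+\Delta(\widetilde w_0)/\epsilon))$ epochs, the expected value of $\Delta$ is at most $\epsilon/3$.*

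*Proof.* Let $e=\widehat g-\nabla F(\widetilde w)=\bar z+\bar\xi$. The epoch is an exact SVRG epoch for $\Phi=F+\langle e,\cdot\rangle$. By [2, Theorem 1] and Jensen's inequality, it multiplies the expected value of $\Phi-\min\Phi$ by at most
$$\frac1{\gamma\eta(1-2L\eta)J}+\frac{2L\eta}{1-2L\eta}\le\frac1{14}.$$

Define the convex function $\Omega(e)=\sup_w\{2|\langle e,w-w^\star\rangle|-\Delta(w)\}$. Then
$$\tfrac12\big(\Delta(w)-\Omega(e)\big)\le\Phi(w)-\Phi(w^\star)\le\tfrac12\big(3\Delta(w)+\Omega(e)\big).$$
It follows that, given $\widetilde w$ and $e$,
$$\mathbb E\,\Delta(\widetilde w_+)\le\tfrac3{14}\Delta(\widetilde w)+\tfrac87\Omega(e)\le\tfrac3{14}\Delta(\widetilde w)+\tfrac47\big(\Omega(2\bar\xi)+\Omega(2\bar z)\big).$$

Strong convexity gives $\Omega(2v)\le8\|v\|_2^2/\gamma$. By (4), $\mathbb E\,\Omega(2\bar\xi)\le16\kappa\Delta(\widetilde w)/s$.

Assumption 2 and convexity give $\Delta(w)\ge\frac14\min\{t^2,\rho t\}$, where $t=\|w-w^\star\|_H$. Hence $\Omega(2\bar z)\le16\|\bar z\|_{H^{-1}}^2$ whenever $\|\bar z\|_{H^{-1}}\le\rho/16$. By (2), the opposite event has probability at most $2e^{-cs/m}$, and $\Omega(2\bar z)\le8\kappa m^2\rho^2$ always. Our choice of $s$ therefore gives
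$$\mathbb E\,\Delta(\widetilde w_+)\le\tfrac12\Delta(\widetilde w)+\epsilon/12 .$$
Iterating this inequality proves the proposition. ∎
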